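# Recurrent neural networks with small weights implement definite memory machines with few states

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with contractive transition function can be approximated by a definite memory machine, uniformly over sequences of all lengths (Hammer and Tiňo, 2003). The known machines store a window of past inputs. For accuracy $\epsilon$, $k$ input symbols and contraction parameter $C$, they have about $\epsilon^{-\log k/\log(1/C)}$ states, and this exponent is unbounded as $C\to1$. We prove that the optimal exponent is the box-counting dimension of the set of hidden states. It is therefore at most the number $n$ of neurons, and it is attained with asymptotically unchanged memory length. For smooth contractive networks with arbitrary real inputs, where the window takes superpolynomially many values, we show that $\epsilon^{-2n-o(1)}$ states suffice. Finally, we give a bound that does not depend on $C$. Every tanh network whose recurrent weight matrix has norm at most one is approximated by a definite memory machine with $\exp(O(n^3\log^3(2n/\epsilon)))$ states. In this class, windows and suffix trees can need $2^{\Omega(1/\epsilon^2)}$ contexts for a single neuron.

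## 1 Introduction

Recurrent neural networks (RNNs) process a sequence by updating a continuous state, which may in principle depend on the whole past. Definite memory machines (DMMs) are finite automata whose state depends only on a bounded number of recent inputs (Perles, Rabin, Shamir, 1963). Hammer and Tiňo (2003) connected the two models. If the transition function is a contraction with parameter $C$ on a set of diameter $\Delta$, as it is for small weights, then a DMM with memory length about $L=\log_C(\epsilon/\Delta)$ reproduces the hidden state up to $\epsilon$. This explains why networks initialized with small weights behave like Markov models.

The explanation is more informative the simpler the machine is. The machine of Hammer and Tiňo has one state for each window of $L$ symbols. For one neuron with binary inputs and $C=0.99$, this gives about $\epsilon^{-69}$ states. For real inputs the alphabet must itself grow as a power of $1/\epsilon$, and there are $\exp(\Omega(\log^2(1/\epsilon)))$ windows.

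Later work has extended the truncation argument. Miller and Hardt (2019) apply it to both inference and training, and Hanson and Raginsky (2019) approximate the truncated map by convolutional networks. Mayer (2017) shows that tanh networks still forget when the recurrent weight matrix has spectral norm exactly one, although possibly only at a polynomial rate. Variable memory length models (Ron, Singer, Tishby, 1996) shorten the window where possible. We shall see that their exponent remains unbounded.

Control theory offers two kinds of finite models for such systems. One uses input windows as states (Le Corronc, Girard, Goessler, 2013). The other rounds the continuous state to a grid (Girard, Pola, Tabuada, 2010), as does Corollary 3.5 of Hammer and Tiňo (2003). Zamani, Abate and Girard (2015) give a criterion for choosing the smaller of the two. A grid model has only $O(\epsilon^{-n})$ states, but in general it is not definite. For instance, the map $u\mapsto0.9u$, rounded to multiples of $\eta$, fixes both $0$ and $\eta$, so it can retain a trace of an old input forever. To our knowledge, it was not known whether a definite machine can be about as small as a grid model.

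We show that it can. Let $N(\epsilon)$ be the covering number of the set of hidden states, which is a lower bound on the size of any approximating automaton.

- For a contraction with finitely many input symbols, a DMM with $N(\epsilon)\,\epsilon^{-o(1)}$ states and memory length $(1+o(1))L$ exists (Theorem 3.1).
- For a smooth contraction with an arbitrary input set, $N(\epsilon)\,\epsilon^{-n-o(1)}$ states suffice (Theorem 4.1).
- For an $\ell_p$-nonexpansive system that forgets up to $\epsilon$ within $L$ steps, a number of states quasi-polynomial in $L/\epsilon$ suffices (Theorem 5.2). The window construction is exponential in $L$.

The machines run rounded copies of the network and restart them from time to time, which erases old rounding errors. A definite machine cannot contain a clock, so the restart times must be read off the input. This is impossible on periodic inputs, and there the periodicity has to be exploited instead. The alternative between markers and periodicity is familiar from symbolic dynamics (Krieger, 1982) and from anonymous rings (Attiya, Snir, Warmuth, 1988). We place markers by the deterministic coin tossing of Cole and Vishkin (1986), iterated as in the sequence parsing of Mehlhorn, Sundar and Uhrig (1997). Section 5 also uses the fixed point search of Chen, Li and Yannakakis (2024) and of Haslebacher, Lill, Schnider and Weber (2025).

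Section 2 introduces the machines and the markers. Sections 3 to 5 prove the three bounds, and Section 6 describes what remains open.

## 2 Definite memory machines and markers

Assume $X$ is a set, $U\subset\mathbb R^n$ has diameter at most $\Delta$ in a norm $\|\cdot\|$, $f:X\times U\to U$, and $y\in U$. We write sequences in temporal order. A sequence $s=[x_1,\dots,x_l]$ induces the states
$$u_0=y,\qquad u_t=f(x_t,u_{t-1}),$$
and we put $\tilde f_y(s)=u_l$. The truncation $T_L(s)$ consists of the last $L$ entries of $s$, or of all entries if $l\le L$.

The function $f$ is a *contraction* with parameter $C\in(0,1)$ if $\|f(x,u)-f(x,u')\|\le C\|u-u'\|$ for all $x,u,u'$. It is *nonexpansive* if this holds with $C=1$. An RNN has $f(x,u)=\boldsymbol\sigma(W_1x+W_2u+b)$. For $\sigma=\tanh$ and an $\ell_p$ norm, one can take for $C$ the operator norm of $W_2$.

**Definition 2.1** *A* DMM with memory length $L$ *consists of a finite set $Q$ of states, an initial state $q_0$, a transition function $\delta:X\times Q\to Q$ and an output function $o:Q\to\mathbb R^n$, such that*
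$$\tilde\delta_{q_0}(s)=\tilde\delta_{q_0}(T_L(s))\quad\text{for all }s\in X^*.$$
*It has* accuracy $\epsilon$ *if $\|o(\tilde\delta_{q_0}(s))-\tilde f_y(s)\|\le\epsilon$ for all $s$. The least number of states of a DMM with accuracy $\epsilon$ is denoted by $D(\epsilon)$.*

Inputs that act identically on $Q$ can be identified, so the alphabet is effectively finite. A DMM thus computes a function of the last $L$ quantized inputs. Conversely, the minimal automaton of any such function satisfies Definition 2.1. In this notation, Corollary 3.6 of Hammer and Tiňo (2003) states that $D(\epsilon)$ is finite for every contraction and every $\epsilon>0$.

Let $R=\{\tilde f_y(s):s\in X^*\}$, and let $N(\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $R$.

**Lemma 2.2** *$N(\epsilon)\le D(\epsilon)$.*

**Proof.** The balls of radius $\epsilon$ around the outputs of the machine cover $R$. □

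An *$r$-net* of a set is a maximal subset whose points are at least $r$ apart. Every point of the set can be rounded to a net point at distance at most $r$. By comparison of volumes,
$$\text{a ball of radius }\rho\text{ contains at most }(1+2\rho/r)^n\text{ points of an }r\text{-net}.\tag{1}$$
In particular, $N(\epsilon)=O(\epsilon^{-n})$.

To avoid treating the start of a sequence separately, we add a blank symbol $\#$ with $f(\#,u)=y$, and set $x_t=\#$ and $u_t=y$ for $t\le0$. Time intervals are intervals of integers. We specify a machine by a quantity $q_t$ with finitely many values and two properties:

- $q_t$ is a function of $(x_t,q_{t-1})$;
- $q_t$ is a function of $(x_{t-L+1},\dots,x_t)$.

Neither function may depend on $t$. The values of $q_t$ that actually occur are then the states of a DMM with memory length $L$.

The next lemma is a form of the method of Cole and Vishkin (1986).

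**Lemma 2.3** *Assume $\Gamma$ is a set with at most $2^b$ elements, $b\ge2$. There are $K=O(\log b)$ and a rule that selects indices $j$ of any sequence $(z_j)$ over $\Gamma$, depending only on $(z_{j-4},\dots,z_j)$, with the following properties. Indices with fewer than four predecessors are not selected, and no two consecutive indices are selected. If $z_j\ne z_{j-1}$ and the sequence contains the indices $j-K,\dots,j+K$, then one of these is selected.*

**Proof.** Encode $\Gamma$ by strings of $b$ bits. Put $z'_j=0$ if $z_j=z_{j-1}$. Otherwise let $i$ be the first position at which they differ, and put $z'_j=2i-(\text{bit }i\text{ of }z_j)\in\{1,\dots,2b\}$. Adjacent entries of $z'$ can be equal only if both are zero. Indeed, $z'_j=z'_{j+1}\neq0$ would mean that $z_j$ and $z_{j+1}$ both differ and agree in bit $i$.

Apply the same operation to $z'$. This gives $z''_j\in\{0,\dots,K_0\}$ with $K_0=O(\log b)$. Again, adjacent entries can be equal only if both are zero. Moreover, $z_j\ne z_{j-1}$ implies $z'_j\ne z'_{j-1}$ and hence $z''_j\ne0$.

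Select $j$ if $z''_{j-2}<z''_{j-1}>z''_j$. Consecutive indices are not both selected. Starting from a nonzero entry of $z''$, move to a larger neighbor as long as there is one. After fewer than $K_0$ moves we reach a strict local maximum. Hence $K=K_0+4$ suffices. □

**Definition 2.4** *A* marker hierarchy with range $m$ *consists of sets $\mathbb Z=S_0\supset S_1\supset\cdots$ obtained as follows. Each element of $S_i$, called a* marker of level $i$, *is given a label in $\Gamma$. A* chain *is a maximal sequence of consecutive markers of one level whose successive distances are at most $m$. The set $S_{i+1}$ consists of the markers selected when Lemma 2.3 is applied to the labels of each chain of level $i$.*

*A time $t$ is a* timeout *if, for some $i$, we have $t-m\in S_i$ and $S_i\cap(t-m,t]=\emptyset$. An interval $[\tau,\tau']$ is* regular *if $\tau<\tau'$ belong to one chain and all markers of this chain in $[\tau,\tau']$ have the same label.*

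Two consecutive markers of level $i$ never both belong to $S_{i+1}$. So the markers of level $i$ are at least $2^i$ apart. Let $h$ be the least integer with $2^h>m$. The chains of level $h$ are single points, and $S_{h+1}=\emptyset$.

Given the labels, markers and timeouts can be recognized as they occur. It suffices to store, for each level, the age of the last marker, capped at $m+1$, and the last four labels of its chain.

**Lemma 2.5** *(a) An interval of length $l$ contains at most $(h+1)(l/m+1)$ timeouts.*

*(b) An interval without timeouts is the union of at most $h+1$ regular intervals and at most $2(h+1)Km$ further points.*

**Proof.** Timeouts caused by the same level are more than $m$ apart, which gives (a).

For (b), let $I$ be the interval. Let $a_i$ be the first element of $S_i\cap I$, or $1+\max I$ if there is none. The intervals $I_i=[a_i,a_{i+1})$, $0\le i\le h$, partition $I$.

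Suppose $I_i\ne\emptyset$, and let $a_i=\tau_1<\dots<\tau_p$ be the elements of $S_i\cap I_i$. Since $I$ has no timeout, they belong to one chain, and $\tau_p+m\ge a_{i+1}$. None of them is selected. By Lemma 2.3, $\tau_j$ and $\tau_{j-1}$ have the same label for $K<j\le p-K$. If $p>2K$, then $[\tau_K,\tau_{p-K}]$ is regular and misses at most $2Km$ points of $I_i$. If $p\le2K$, then $|I_i|\le2Km$. □

## 3 Contractive networks implement DMMs of nearly minimal size

In this section $X$ is finite. Implied constants may depend on $n$, $C$, $\Delta$ and $|X|$.

**Theorem 3.1** *Assume $X$ is finite and $f$ is a contraction with parameter $C$. Put $\lambda=\log(1/\epsilon)$. For all sufficiently small $\epsilon$, there is a DMM with accuracy $\epsilon$, memory length $\log_C(\epsilon/\Delta)+O(\sqrt\lambda\log\lambda)$, and at most*
$$N(\epsilon)\cdot\exp\!\big(O(\sqrt\lambda\,\log^2\lambda)\big)$$
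*states.*

**Proof.** Let $L$ be the least integer with $3C^L\Delta\le\epsilon$, and let $m=\lceil\sqrt L\,\rceil$. Use the marker hierarchy with range $m$ and the following labels. The label of $\tau\in S_i$ is the word read after the previous marker of level $i$, up to and including time $\tau$, truncated to its last $m$ letters. Then $h$ and $K$ are $O(\log L)$.

By induction, whether $t\in S_i$ depends only on the last $5im$ inputs. So whether $t$ is a timeout depends only on the last $G=(5h+1)m$ inputs.

*Rounded runs.* Put $r_i=C^{\min(i,L)}\Delta/L$, and let $\Pi_i$ be the rounding to an $r_i$-net of $U$. The run started at time $j$ is
$$v^j_j=y,\qquad v^j_t=\Pi_{t-j}\,f(x_t,v^j_{t-1})\quad(t>j).$$
Induction on the age $i=t-j$ gives $\|v^j_t-u_t\|\le C^{\min(i,L)}\Delta\,(1+i/L)$. Hence
$$\|v^j_t-u_t\|\le3Lr_i\qquad(0\le i\le2L).\tag{2}$$
A run whose age lies in $[L,2L]$ therefore has error at most $\epsilon$.

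*The state.* Let $E_t$ be the set of all $j\in(t-L-m,t]$ such that the first timeout $\tau\ge j$ satisfies $\tau\le t$ and $m\mid\tau-j$. The state $q_t$ consists of

1. the last $G$ inputs;
2. the word $w_t$ read after the last timeout $\tau\le t$, truncated to its last $L+m$ letters (the last $L+m$ inputs if there is no such timeout);
3. the pairs $(t-j,v^j_t)$ for $j\in E_t$.

This is a function of the last $L+m+G$ inputs, which is the stated memory length.

It is also a function of $(x_t,q_{t-1})$. The first component tells us whether $t$ is a timeout, so $w_t$ can be updated. Stored runs are advanced by one step, or dropped when they reach age $L+m$. A new element $j\in E_t\setminus E_{t-1}$ arises only if $t$ is a timeout and $[j,t)$ contains none. These elements and their runs are determined by $w_{t-1}$ and $x_t$.

*The output.* If $w_t$ has length at least $L$, output $\tilde f_y(w_t)$. The error is at most $C^L\Delta\le\epsilon$.

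Otherwise $(t-L,t]$ contains a timeout, and we claim that $E_t$ meets the interval $(t-L-m,t-L]$. If this interval contains a timeout, that timeout belongs to $E_t$. If it does not, its $m$ points have the same next timeout $\tau\le t$, and one of them is congruent to $\tau$ modulo $m$. We output the oldest stored run, which has error at most $\epsilon$ by (2).

*The number of states.* The first component has $\exp(O(G))$ values.

The word $w_t$ occupies an interval without timeouts. If $[\tau,\tau']$ is regular, the input on $(\tau,\tau']$ is a power of a word of length at most $m$. By Lemma 2.5(b), $w_t$ is determined by $O(h)$ integers of size at most $2L$, at most $h+1$ words of length at most $m$, and $O(hKm)$ further letters. So it has $\exp(O(\sqrt L\log^2L))$ values.

For the third component, cover $R$ by $N(\epsilon)$ balls of radius $\epsilon$, and fix the center $c$ of a ball containing $u_t$. By Lemma 2.5(a), the window $(t-L-m,t]$ contains $O(hL/m)$ timeouts. Between two timeouts, the elements of $E_t$ are $m$ apart. Thus $|E_t|=O(\sqrt L\log L)$.

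Minimality of $L$ gives $\epsilon<3C^{L-1}\Delta\le3Lr_i/C$ for every $i$. By (2), a run of age $i$ lies within $6Lr_i/C$ of $c$. By (1), it has at most $(1+12L/C)^n$ possible values, and there are at most $2L$ possible ages. Given $c$, the third component therefore has $\exp(O(\sqrt L\log^2L))$ values. Since $L=O(\lambda)$, the theorem follows. □

Together with Lemma 2.2, this determines the exponent.

**Corollary 3.2** *Assume $X$ is finite and $f$ is a contraction. Then*
$$\limsup_{\epsilon\to0}\frac{\log D(\epsilon)}{\log(1/\epsilon)}=\overline{\dim}_B\,R\le n,$$
*where $\overline{\dim}_B$ is the upper box-counting dimension. The same holds for the lower limit and the lower box-counting dimension.*

Fractal dimensions of the hidden states of such networks were estimated by Tiňo and Hammer (2003). Corollary 3.2 identifies the box-counting dimension with the growth rate of the smallest DMM. The proof of Lemma 2.2 applies to every finite automaton, so requiring definite memory does not change the exponent.

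Variable memory length alone cannot achieve this. A *context model* has a finite set of words, its contexts, such that every sufficiently long sequence ends in exactly one of them. Its output depends only on that context. Fixed windows and suffix trees are of this form.

**Example 3.3** Let $X=\{-1,1\}$, $0<w\le1$, $0<a<1$, and
$$f(x,u)=\tanh(wu+bx),\qquad b=\operatorname{artanh}a-wa>0,\qquad y=0.$$
Both maps send $U=[-a,a]$ into itself, with slope at least $\nu=w(1-a^2)$. Under constant input $\pm1$, the state converges to $\pm a$.

Precede a context of length $l$ by a long constant word of either sign. In the limit, the two resulting states differ by at least $2a\nu^l$. Accuracy $\epsilon$ therefore forces $a\nu^l\le\epsilon$ for every context, and the number of contexts is at least
$$2^{\ln(a/\epsilon)/\ln(1/\nu)}.\tag{3}$$

Take $w=0.99$ and $a=0.1$. For $\epsilon<0.1$, every context model needs more than $(10\epsilon)^{-34}$ contexts. On the other hand, $\nu\ge1/2$ implies that the two images of $U$ cover $U$. So $R$ is dense in $U$, and Corollary 3.2 gives $D(\epsilon)=\epsilon^{-1-o(1)}$. As $w\to1$ and $a\to0$, the exponent in (3) tends to infinity, while that of $D(\epsilon)$ stays equal to one.

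## 4 Polynomially many states suffice for real-valued inputs

The machine of Section 3 stores many input symbols. This is too expensive if each symbol carries $\log(1/\epsilon)$ bits. For smooth networks we instead refine the approximation in stages. Each stage guesses that its error dynamics repeats from one marker to the next. A wrong guess costs memory, but it also allows a nearby marker to be deleted. As a marker can be deleted only once, few stages are expensive at any one time.

Call $f$ a *smooth contraction* if it is defined on $X\times\mathbb R^n$ with values in $U$, is differentiable in $u$ with $\|Df(x,u)\|\le C<1$, and $Df(x,\cdot)$ is uniformly continuous with a modulus independent of $x$. Contractive tanh and logistic networks have these properties, with no restriction on the inputs or the input weights.

**Theorem 4.1** *Assume $X$ is arbitrary, $f$ is a smooth contraction, and $\xi>0$. For all sufficiently small $\epsilon$, there is a DMM with accuracy $\epsilon$, memory length $O(\log^2(1/\epsilon))$, and at most $N(\epsilon)\,\epsilon^{-n-\xi}$ states. The implied constant depends on $f$ and $\xi$. In particular, $D(\epsilon)\le\epsilon^{-2n-o(1)}$.*

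**Proof.** Put $\kappa=1/(1-C)$. Fix $\eta>0$ so small that $\mu=18\kappa^3\eta\le1/2$, and let $\ell$ be the least integer with $C^\ell\le\eta$. Let $Z$ be an $\eta$-net of $\mathbb R^n$ containing $0$, with rounding $\Pi$. Fix a linear order $\prec$ on $Z$, and let $B$ be the number of points of $Z$ of norm at most $5\kappa$.

Choose $r_0$ such that $\|Df(x,u)-Df(x,u')\|\le\eta/2$ whenever $\|u-u'\|\le7\kappa r_0$. Since $D(r_0)$ is finite, some fixed DMM has outputs $v^0_t$ with error at most $r_0$. Round $Df(x_t,v^0_{t-1})$, with error at most $\eta/2$, to a matrix $A_t$ from a fixed finite set of matrices of norm at most $C$. Our machine contains this DMM and the last $\ell$ matrices $A_t$. The size of this part does not depend on $\epsilon$.

Put $r_j=\mu^jr_0$, and let $J$ be the least integer with $r_J\le\epsilon$. Stage $j$, for $0\le j<J$, receives approximations $v^j_t$ with error at most $r_j$. It also receives a set $M_j\subset\mathbb Z$ of markers, unbounded in both directions, with gaps at most $1+jB\ell$. We start with $M_0=\mathbb Z$. The stage produces $v^{j+1}_t$ and $M_{j+1}\subset M_j$. We omit $j$ from its other variables.

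*The error dynamics.* Put
$$e_t=\frac{u_t-v^j_t}{r_j},\qquad F_t(e)=\frac{f(x_t,v^j_{t-1}+r_je)-v^j_t}{r_j}.$$
Then $\|e_t\|\le1$, $e_t=F_t(e_{t-1})$, and $F_t$ is a contraction with parameter $C$. For $\|e\|\le5\kappa$, the point $v^j_{t-1}+r_je$ lies within $7\kappa r_0$ of $v^0_{t-1}$. Hence
$$\|F_t(e)-F_t(e')-A_t(e-e')\|\le\eta\|e-e'\|\qquad(\|e\|,\|e'\|\le5\kappa).\tag{4}$$

*The guess.* For a marker $\tau\in M_j$, let $\tau'$ be its predecessor in $M_j$. Put $\Lambda_\tau=A_\tau\cdots A_{\tau'+1}$ if $\tau-\tau'\le\ell$, and $\Lambda_\tau=0$ otherwise. We maintain $\alpha_t,\beta_t\in Z$. Let
$$\alpha^-_t=\Pi F_t(\alpha_{t-1}),\qquad\beta^-_t=\Pi F_t(\beta_{t-1}).$$
For $t\notin M_j$, put $\alpha_t=\alpha^-_t$ and $\beta_t=\beta^-_t$. At a marker, put
$$\alpha_\tau=0,\qquad\beta_\tau=\Pi\big((I-\Lambda_\tau)^{-1}\alpha^-_\tau\big).$$
Thus $\beta_\tau$ approximates the fixed point of the map induced by the block just completed.

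Since $C+\eta\le1$, both $\alpha_t$ and $\alpha^-_t$ stay within distance $1$ of $e_t$. It follows that $\|\beta_\tau\|\le2\kappa+\eta\le3\kappa$ at markers, and then that $\|\beta_t-e_t\|\le4\kappa$ at all times. In particular, $\alpha_t$, $\beta_t$ and $\beta_t-\alpha_t$ have norm at most $5\kappa$. By (4),
$$\|\beta^-_t-\alpha^-_t-A_t(\beta_{t-1}-\alpha_{t-1})\|\le7\kappa\eta .$$
Over a block, these errors accumulate to at most $7\kappa^2\eta$. For a block longer than $\ell$, replacing the matrix product by $0$ costs at most $3\kappa\eta$. Therefore
$$\|\beta^-_\tau-\alpha^-_\tau-\Lambda_\tau\beta_{\tau'}\|\le10\kappa^2\eta .$$
The definition of $\beta_\tau$ gives $\|\beta_\tau-\alpha^-_\tau-\Lambda_\tau\beta_\tau\|\le2\eta$. Subtracting, we obtain
$$\|\beta^-_\tau-\beta_\tau-\Lambda_\tau(\beta_{\tau'}-\beta_\tau)\|\le\theta:=12\kappa^2\eta .$$
Call $\tau$ *bad* if $\|\beta^-_\tau-\beta_\tau\|>\theta$. The last inequality shows that
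$$\tau\text{ bad}\quad\Longrightarrow\quad\tau-\tau'\le\ell\ \text{ and }\ \beta_{\tau'}\ne\beta_\tau.\tag{5}$$

*The refined approximation.* Put $\gamma^0_t=\beta_t$. For $1\le i\le\ell$, put
$$\gamma^i_t=\begin{cases}\beta_t&\text{if }\|\Pi F_t(\gamma^{i-1}_{t-1})-\beta_t\|\le\theta,\\ \Pi F_t(\gamma^{i-1}_{t-1})&\text{otherwise.}\end{cases}$$
In both cases $\|\gamma^i_t-F_t(\gamma^{i-1}_{t-1})\|\le13\kappa^2\eta$. Hence
$$\|\gamma^i_t-e_t\|\le4\kappa C^i+13\kappa^3\eta,\qquad\text{and in particular}\qquad\|\gamma^\ell_t-e_t\|\le17\kappa^3\eta.\tag{6}$$
Consequently $v^{j+1}_t=r_j\,\Pi(v^j_t/r_j+\gamma^\ell_t)$ has error at most $r_{j+1}$.

Call the stage *quiet* at time $t$ if $(t-\ell,t]$ contains no bad marker. Induction on $i$ shows that $\gamma^i_t=\beta_t$ whenever $(t-i,t]$ contains no bad marker. So all $\gamma^i_t$ coincide in a quiet stage.

*Deleting markers.* We obtain $M_{j+1}$ from $M_j$ by deleting every bad $\tau$ for which $\tau'$ is not bad or $\beta_{\tau'}\prec\beta_\tau$.

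Along consecutive deleted markers, the values $\beta_\tau$ increase strictly. So at most $B$ consecutive markers are deleted. By (5), each is within $\ell$ of its predecessor. The largest gap therefore grows by at most $B\ell$, as required.

If a bad marker is not deleted, then by (5) its predecessor is bad, lies within distance $\ell$, and has a strictly larger value of $\beta$. Going backwards from any bad marker, we thus reach a deleted one in at most $B-1$ steps. If stage $j$ is not quiet at time $t$, it follows that $M_j\setminus M_{j+1}$ meets $(t-B\ell,t]$. The sets $M_j\setminus M_{j+1}$ are disjoint, so
$$\text{at any time, at most }B\ell\text{ stages are not quiet.}\tag{7}$$

*The state.* Let $\tau$ be the last marker of $M_j$ with $\tau\le t$. Stage $j$ stores $v^{j+1}_t$, $\alpha_t$, $\gamma^0_t,\dots,\gamma^\ell_t$ and $\min(t-\tau,\ell)$. It also stores $\beta_\tau$ if $\tau$ is bad and $t-\tau<\ell$, and a blank otherwise.

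The stages can be updated in increasing order of $j$. The map $F_t$ is known from $x_t$, $v^j_{t-1}$ and $v^j_t$. At a marker, $\Lambda_t$ is known from the counter and the stored matrices. By (5), the last stored item suffices to decide whether $t\in M_{j+1}$.

All variables of stage $j$ at time $t$ are determined by $x$, $A$, $v^j$ and $M_j$ on an interval reaching back $\ell$ steps and a bounded number of further gaps of $M_j$. This interval has length $O(j+1)$. Hence the machine is a DMM with memory length $O(J^2)$.

*The number of states.* Cover $R$ by $N(r_J)\le(1+2/\mu)^nN(\epsilon)$ balls of radius $r_J$, and fix the center $c$ of a ball containing $u_t$. Put $c_0=(1+72\kappa^3)^n$.

The point $v^{j+1}_t$ belongs to $r_jZ$ and lies within $2\mu r_j$ of $c$. By (1), it has at most $c_0$ values. By (6), $\gamma^\ell_t$ lies within $2\mu$ of $(c-v^j_t)/r_j$, so it has at most $c_0$ values once $v^j_t$ is given. Finally, $\|\alpha_t\|\le2$. Given $c$ and the earlier stages, a quiet stage therefore has at most
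$$V=c_0^2\,(\ell+1)\,(1+4/\eta)^n$$
states. For a stage that is not quiet, the corresponding number is bounded independently of $j$ and $\epsilon$. By (7), the machine has at most
$$O\big((J+1)^{B\ell}\big)\cdot N(\epsilon)\cdot V^J$$
states. Now $J=\log(1/\epsilon)/\log(1/\mu)+O(1)$. Since $c_0$ does not depend on $\eta$ and $\ell=O(\log(1/\eta))$, the ratio $\log V/\log(1/\mu)$ tends to $n$ as $\eta\to0$. Choose $\eta$ so that it is less than $n+\xi$. □

If a tanh network accepts all real input vectors and $W_1$ has rank $n$, then $R$ contains $(-1,1)^n$. For every such contractive network, the exponent of $D(\epsilon)$ thus lies between $n$ and $2n$, however close $C$ is to one.

## 5 Networks at the boundary of contraction

The constants of the last two sections deteriorate as $C\to1$. We now prove a bound that is uniform in $C$ and remains valid for $C=1$. It needs neither a finite alphabet nor smoothness. In this section $U$ is a closed axis-parallel cube of diameter $\Delta$, the norm is an $\ell_p$ norm with $1\le p\le\infty$, and all implied constants are absolute.

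We use the $\ell_p$ centerpoint theorem for point sets of Haslebacher, Lill, Schnider and Weber (2025). Combined with their Observation 3.4, it reads as follows. *For every finite $P\subset U$ there is a point $c$ such that, for every $b\in\mathbb R^n$, at least $|P|/(n+1)$ points $z\in P$ satisfy $\|z-c\|\le\|z-b\|$.* We may take $c\in U$, since clipping its coordinates does not increase its distance from any point of $U$.

The next lemma is their fixed point search, with an allowance for inexact function values.

**Lemma 5.1** *Assume $0<\eta\le\rho\le\Delta$, $Z$ is an $\eta$-net of $U$, and $k=\lfloor(n+1)\ln|Z|\rfloor+1$. There are maps $G_j:Z^{j-1}\to Z$, $1\le j\le k$, with the following property. Assume $F:U\to U$ is nonexpansive, $a_1,\dots,a_k\in Z$, and the points $g_j=G_j(a_1,\dots,a_{j-1})$ satisfy $\|a_j-F(g_j)\|\le\rho$ for all $j$. Then $\|a_j-g_j\|\le12\sqrt{\rho\Delta}$ for some $j$.*

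**Proof.** Let $\Pi$ be the rounding to $Z$, $\gamma=\sqrt{\rho/\Delta}$ and $P_1=Z$. Let $c_j\in U$ be a fixed choice of centerpoint for $P_j$, and put
$$g_j=\Pi c_j,\qquad b_j=(1-\gamma)a_j+\gamma y,\qquad P_{j+1}=\{z\in P_j:\|z-b_j\|<\|z-c_j\|\}.$$
This defines the maps $G_j$. Since $|P_{j+1}|\le\frac n{n+1}|P_j|$, the set $P_{k+1}$ is empty.

Let $w$ be the fixed point of the contraction $(1-\gamma)F+\gamma y$. Choose $j$ with $\Pi w\in P_j\setminus P_{j+1}$, and put $d=\|c_j-w\|$. Then
$$d-2\eta\le\|b_j-w\|=(1-\gamma)\|a_j-F(w)\|\le(1-\gamma)d+\rho+\eta .$$
So $d\le4\rho/\gamma$, and
$$\|a_j-g_j\|\le\|a_j-b_j\|+\|b_j-w\|+\|w-g_j\|\le\gamma\Delta+2d+3\rho\le12\sqrt{\rho\Delta}.\qquad\square$$

The search is adaptive, whereas an automaton sees each block of the input only once. We therefore let the function values from one block determine the queries for the next. If two successive blocks return the same values, the search is valid. If they return different values, the difference produces a marker of the next level.

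**Theorem 5.2** *Assume $X$ is arbitrary, $f$ is nonexpansive, $0<\epsilon\le\Delta$ and $L\ge2$. Assume $\|\tilde f_u(s)-\tilde f_{u'}(s)\|\le\epsilon$ for all $u,u'\in U$ and all $s\in X^L$. Put $\lambda=\log(2L\Delta/\epsilon)$. Then there is a DMM with accuracy $3\epsilon$, memory length $O(n^2\lambda^2L)$, and at most $\exp(O(n^3\lambda^3))$ states.*

**Proof.** The hypothesis also holds for words containing $\#$, since they induce constant maps. Put $\rho=\epsilon^2/(576L^2\Delta)$ and $\eta=\rho/L$. Then
$$12\sqrt{\rho\Delta}+\eta\le\epsilon/L.\tag{8}$$
Take $Z$, $\Pi$, $k$ and $G_j$ from Lemma 5.1, so that $\log|Z|=O(n\lambda)$ and $k=O(n^2\lambda)$. Fix $z_0\in Z$.

*Registers.* We build a marker hierarchy with range $m=L$ and labels in $Z^k$. Each level $i\le h$ has registers $g^{i1}_t,\dots,g^{ik}_t\in Z$. Put
$$a^{ij}_t=\begin{cases}\Pi f(x_t,g^{ij}_{t-1})&\text{if }S_i\cap[t-L,t)\ne\emptyset,\\ z_0&\text{otherwise.}\end{cases}$$
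If $t\notin S_i$, put $g^{ij}_t=a^{ij}_t$. If $t\in S_i$, give $t$ the label $(a^{i1}_t,\dots,a^{ik}_t)$ and put
$$g^{ij}_t=G_j(a^{i1}_t,\dots,a^{i,j-1}_t).$$

The value $g^{ij}_t$ is determined by the inputs, the set $S_i$, and the registers $g^{ij'}$ with $j'<j$, all restricted to $[t-2L,t]$. By induction on $i$ and $j$, all registers and markers are well defined and depend only on the last $O(hkL)$ inputs.

*Certificates.* Call a register $g$ *certified* at time $t$ if
$$\|g_{t'}-f(x_{t'},g_{t'-1})\|\le\epsilon/L\quad\text{for all }t'\in(t-L,t].$$
This can be monitored by a counter capped at $L$. A certified value is within $\epsilon$ of the exact image of $g_{t-L}$ under the last $L$ inputs. By hypothesis, it is within $2\epsilon$ of $u_t$.

We claim that every interval of length $H=(h+1)(2K+1)L+1$ contains a time at which some register is certified. At a timeout caused by level $i$, the registers of that level have just made $L$ steps with rounding errors only, so they are certified.

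If the interval has no timeout, then by Lemma 2.5(b) it contains a regular interval $[\tau,\tau']$ with $\tau'-\tau\ge L$. Let $i$ be its level and $(a_1,\dots,a_k)$ its common label. At each of its markers, register $j$ is set to the same value $g_j=G_j(a_1,\dots,a_{j-1})$. Let $F$ be the map induced by the inputs after $\tau$, up to and including the next marker of level $i$. It is nonexpansive, and $\|a_j-F(g_j)\|\le L\eta=\rho$ for all $j$.

By Lemma 5.1, some $j$ satisfies $\|a_j-g_j\|\le12\sqrt{\rho\Delta}$. Every reset of this register in $[\tau,\tau']$ replaces $a_j$ by $g_j$. By (8), the register is certified at time $\tau'$. This proves the claim.

*The output.* We keep one more register $o_t$. If some register is certified at time $t$, then $o_t$ copies the first such register. Otherwise $o_t=\Pi f(x_t,o_{t-1})$.

If a copy was made in $(t-L,t]$, the error of $o_t$ is at most $2\epsilon+L\eta$. If not, it is at most $\epsilon+L\eta$ by hypothesis. In both cases it is at most $3\epsilon$. By the claim, $o_t$ depends only on the last $H+O(hkL)$ inputs. Since $h=O(\lambda)$ and $K=O(k)$, this number is $O(n^2\lambda^2L)$.

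*The number of states.* Each level stores $k$ registers, $k$ counters, four labels and the age of its last marker. This takes $O(k\log|Z|+k\log L)=O(n^3\lambda^2)$ bits. There are $O(\lambda)$ levels. □

For a contraction one can take $L=O(1+\log(\Delta/\epsilon)/(1-C))$. The dependence of the number of states on $1/(1-C)$ thus drops from exponential to quasi-polynomial. For tanh networks it disappears altogether, because they forget at a polynomial rate even without contraction. The proof below includes an explicit form of this fact, which for the spectral norm goes back to Mayer (2017).

**Corollary 5.3** *Assume $f(x,u)=\tanh(W_1x+W_2u+b)$ on $U=[-1,1]^n$, where $W_2$ has $\ell_p$ operator norm at most one. Then, for $0<\epsilon\le1$,*
$$D(\epsilon)\le\exp\!\big(O(n^3\log^3(2n/\epsilon))\big),$$
*whatever the input set, the input weights and the bias.*

**Proof.** The expansion
$$\frac1{\sinh^2z}=\frac1{z^2}+2\sum_{j\ge1}\frac{z^2-\pi^2j^2}{(z^2+\pi^2j^2)^2}\ge\frac1{z^2}-\frac13$$
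gives $\coth^2z\ge z^{-2}+2/3$ for real $z\ne0$. Since $\tanh'$ is even and decreases on $[0,\infty)$,
$$|\tanh a-\tanh a'|\le2\tanh(|a-a'|/2)\le\psi(|a-a'|),\qquad\psi(d)=\frac d{\sqrt{1+d^2/6}} .$$

Consider two trajectories driven by the same inputs, and put $d_t=n^{-1/p}\|u_t-u'_t\|$. For $p<\infty$, the function $z\mapsto\psi(z^{1/p})^p$ has the positive decreasing derivative $(1+z^{2/p}/6)^{-1-p/2}$. Jensen's inequality and $\|W_2\|\le1$ give $d_{t+1}\le\psi(d_t)$. For $p=\infty$ this is immediate.

Hence $d_{t+1}^{-2}\ge d_t^{-2}+1/6$ as long as the trajectories differ, and so $\|u_t-u'_t\|\le n\sqrt{6/t}$. Apply Theorem 5.2 with $\epsilon/3$ in place of $\epsilon$, $L=\lceil54n^2/\epsilon^2\rceil$ and $\Delta\le2n$. □

The small weight condition of Hammer and Tiňo for tanh networks is that all entries of $W_2$ are smaller than $1/n$ in absolute value. It implies the hypothesis of Corollary 5.3 with $p=\infty$. So one bound covers all of these networks, together with orthogonal recurrent matrices ($p=2$).

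No comparable bound holds for context models. In Example 3.3, take $w=1$ and $a=2\epsilon$ with $\epsilon\le1/3$. Then $\ln(1/\nu)\le8\epsilon^2$, and by (3) at least $2^{1/(12\epsilon^2)}$ contexts are needed. The same neuron has a DMM with $\exp(O(\log^3(1/\epsilon)))$ states.

## 6 Discussion

The theorem of Hammer and Tiňo shows that a network with small weights is close to some definite memory machine. We have shown that this machine can be taken small. Over a finite alphabet, its number of states is, up to a factor $\epsilon^{-o(1)}$, the number of hidden states distinguishable at accuracy $\epsilon$. No finite automaton can have a smaller exponent.

The upper bounds pass to networks with a Lipschitz readout, by composing the readout with the output function. If the readout gives next-symbol probabilities, one obtains a fixed order Markov model whose windows fall into few classes, and the class can be updated without storing the window. The matching lower bound concerns the hidden state. A particular readout may allow a smaller machine. Also, we have counted states only and make no claim about the cost of computing the transition table.

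Three gaps remain. For real inputs, we have located the worst-case exponent only between $n$ and $2n$. For finite alphabets, we do not know whether the ratio $D(\epsilon)/N(\epsilon)$ can be bounded by a power of $\log(1/\epsilon)$. Finally, we do not know whether the quasi-polynomial bound of Theorem 5.2 can be made polynomial in $L\Delta/\epsilon$ for fixed $n$.
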